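# A discontinuity of the mass gap in inexact SMD simulations: an example at strong coupling

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Lüscher [1] proved that the stochastic molecular dynamics (SMD) algorithm [2] has a unique stationary state on a finite lattice at small step sizes $\epsilon$, even when the accept-reject step is left out. The inexact algorithm has since been used on very large lattices [3]. One would therefore like to extend the theorem by showing that the stationary state describes the correct physics in the limit $\epsilon\to0$. For local quantities, this expectation is supported by asymptotic expansions of the stationary distribution [4] and by rigorous bounds on the bias of its low-dimensional marginals in weakly or sparsely coupled systems [5,6].

The present note shows that such an extension fails in general for the mass gap. For every $N\ge2$ and every friction parameter $\gamma>0$, a local, reflection positive SU($N$) gauge action in four dimensions is constructed. It is the Wilson action plus a two-plaquette term with an arbitrarily small positive coefficient. At small inverse coupling $\beta$, its mass gap is at least $4\ln(1/\beta)-\mathrm O(1)$. The stationary state of the inexact algorithm with the leapfrog integrator, on the other hand, has a gap $2\ln(1/\beta)+\mathrm O(1)$ for most small $\beta$, *uniformly in the step size*. The limits $\epsilon\to0$ and distance $\to\infty$ thus do not commute. The pure Wilson action and higher-order integrators are not covered.

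The effect is caused by the violation of detailed balance through the integration errors, a violation that is itself well known [7]. In dynamics with a conservation law, broken detailed balance is known to produce long-range correlations [8], but no conservation law is involved here. I am not aware of an earlier example where the gap fails to converge as the step size goes to zero.

## 2. The example

### 2.1 Gauge action

The theory is set up on a periodic $L^4$ lattice with $L$ even. The group generators are normalized by $\mathrm{tr}\{T^aT^b\}=-\frac12\delta^{ab}$, and $\partial^a_\ell$ denotes the derivative along $U(\ell)\to\mathrm e^{sT^a}U(\ell)$ at the link $\ell$.

Let $\chi_\alpha$ be the character of the $\alpha$-th symmetric power $\rho_\alpha$ of the fundamental representation. Only $\alpha=3$ and $\alpha=k$ occur, where $k\ge5$ is an odd integer to be fixed in sect. 5. Set

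$$f_\alpha=\begin{cases}\chi_\alpha&\text{if }N=2,\\ \sqrt2\,\mathrm{Im}\,\chi_\alpha&\text{if }N\ge3,\end{cases}\qquad A_j=f_3-(-1)^jf_k, \tag{2.1}$$

and write $A=A_0$, $B=A_1$. The action is

$$S=-\beta\sum_p\mathrm{Re\,tr}\,U_p-\lambda\beta^2\sum_j\ \sum_{p\subset\{x_0=j\}}A_j(U_p)A_j(U_{p+\hat0}),\qquad 0<\lambda\le1, \tag{2.2}$$

where $U_p$ is the plaquette variable. The summands in the two sums will be called Wilson terms and pair terms.

This action is smooth and gauge invariant, and it is periodic in time with period 2. Each pair term is the product of a real function and its mirror image. The usual proof [9] of reflection positivity with respect to the planes half-way between the time slices therefore applies.

**Lemma 2.1:** *If $(F,F')$ is $(A,B)$ or $(B,A)$, the Haar integrals of*

$$F,\quad FF',\quad FF'^2,\quad F\,\mathrm{Re\,tr}\,U,\quad FF'\,\mathrm{Re\,tr}\,U \tag{2.3}$$

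*vanish.*

*Proof:* The functions $f_3,f_k$ are orthonormal and orthogonal to $1$ and $\mathrm{Re\,tr}\,U$. Since $AB=f_3^2-f_k^2$, only the third and the fifth function remain to be considered. For $N=2$ both are odd under $U\to-U$.

For $N\ge3$ the third function is odd under complex conjugation of $U$. In the fifth, the terms containing $|\chi_\alpha|^2$ integrate to zero by centre symmetry. The other terms integrate to zero because $\bar\rho_\alpha$ does not occur in $\rho_\alpha\otimes\rho_1$ or $\rho_\alpha\otimes\bar\rho_1$. Indeed, its first Dynkin label is $0$, while that of any component of these products is at least $\alpha-1$. □

### 2.2 Algorithm

An update cycle consists of the rotation $\pi\to c_1\pi+c_2\xi$ of the momenta, followed by one leapfrog step

$$\pi\to\pi-\tfrac12\epsilon\,\partial S(U),\qquad U\to\mathrm e^{\epsilon\pi}U,\qquad\pi\to\pi-\tfrac12\epsilon\,\partial S(U). \tag{2.4}$$

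Here $\xi$ is a standard Gaussian field, $c_1=\mathrm e^{-\gamma\epsilon}$ and $c_2=(1-c_1^2)^{1/2}$. There is no accept-reject step. In terms of $v=\pi+\frac12\epsilon\,\partial S(U)$, the cycle reads

$$v_{n+1}=c_1v_n+c_2\{\xi_n-h\,\partial S(U_n)\},\qquad U_{n+1}=\mathrm e^{\epsilon v_{n+1}}U_n, \tag{2.5}$$

$$h=\frac{\epsilon(1+c_1)}{2c_2},\qquad h^2=\tfrac14\epsilon^2\coth(\tfrac12\gamma\epsilon)=\mathrm O(\epsilon). \tag{2.6}$$

Expectation values in the stationary state [1] are denoted by $\langle\cdot\rangle_\epsilon$, and those in the exact theory by $\langle\cdot\rangle$.

### 2.3 Statement of the result

A local observable $O$ is a polynomial in finitely many link variables and their complex conjugates. Its translate by $r$ units of time is written as $O_r$. On the infinite lattice, the mass gap is defined through the connected correlation functions by

$$m(\beta)=\inf_{O,O'}\ \liminf_{r\to\infty}\Big\{-\frac1r\ln\big|\langle O;O'_r\rangle\big|\Big\}. \tag{2.7}$$

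The gap $m_\epsilon(\beta)$ of the stationary state is defined in the same way. Both are measurable in $\beta$, since it suffices to take the infimum over monomials.

**Theorem 2.2:** *Let $N\ge2$ and $\gamma>0$. There exist $k$ and $\epsilon_0,\beta_0\in(0,1]$ such that the following holds for the action (2.2) and the algorithm (2.5), for all $0<\lambda\le1$ and $0<\epsilon\le\epsilon_0$.*

*(a) If $0<\beta<\beta_0$, the expectation values of local observables have limits as $L\to\infty$, and these satisfy $\lim_{\epsilon\to0}\langle O\rangle_\epsilon=\langle O\rangle$.*

*(b) In the same range of $\beta$,*

$$m(\beta)\ge4\ln(\beta_0/\beta),\qquad m_\epsilon(\beta)\ge2\ln(\beta_0/\beta). \tag{2.8}$$

*(c) For every $0<b\le\beta_0/2$,*

$$\frac1b\int_0^b\mathrm d\beta\,\exp\Big\{\frac{m_\epsilon(\beta)-2\ln(\beta_0/\beta)}{a}\Big\}\le6,\qquad a=8\ln\frac{2}{\lambda\beta_0^2}. \tag{2.9}$$

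The constants in (2.9) do not depend on $\epsilon$. By Fatou's lemma, the inequality therefore also holds for the lower limit of $m_\epsilon$ along any sequence of step sizes. Markov's inequality and (2.8) then give

**Corollary 2.3:** *Let $\epsilon_i\to0$, $\delta>0$ and $0<b\le\beta_0/2$. Then*

$$\liminf_{i\to\infty}m_{\epsilon_i}(\beta)\le(2+4\delta)\ln(\beta_0/\beta)\le(\tfrac12+\delta)\,m(\beta) \tag{2.10}$$

*for all $\beta\in(0,b)$ outside a set of relative measure at most $6(b/\beta_0)^{4\delta/a}$.*

### 2.4 Strategy

The correlation functions are first shown to be analytic in a disc in the $\beta$ plane that is independent of $\epsilon$ (sect. 3). Their Taylor series at distance $r$ start no earlier than order $\beta^{4r-\mathrm O(1)}$ in the exact theory, but may start at order $\beta^{2r}$ in the stationary state (sect. 4). The central step is to show that the coefficient of $\beta^{2r}$ does not decrease faster than $(3/4)^r$, however small $\epsilon$ is (sect. 5). A lower bound on the modulus of bounded analytic functions then carries this information to $\beta>0$ (sect. 6).

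The letter $C$ stands for constants that do not depend on $\epsilon,\beta,\lambda,L$ or $r$. The bounds $\epsilon_0$ and $\beta_0$ are lowered whenever necessary.

## 3. Analyticity in the coupling

The expansion used in this section combines two familiar devices, a cluster expansion of the Girsanov density [10] and a contraction estimate in a norm that sums over the supports of a function [11].

### 3.1 The free process

At $\beta=0$ the links evolve independently. Let $P$ be the transition operator of a single link, acting on functions of $y=(v,U)$. It preserves the product $\nu$ of the standard Gaussian and the Haar measure. The weight $V(y)=1+|v|^4$ satisfies $P^nV^2\le C_1^2V^2$ for all $n$, with a constant $C_1\ge1$. The following lemma is proved in appendix A.

**Lemma 3.1:** *There is a $\kappa>0$ such that $|f|\le V$ implies*

$$|P^nf-\nu(f)|\le C\mathrm e^{-\kappa n\epsilon}V \tag{3.1}$$

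*for all $n\ge0$ and $\epsilon\le\epsilon_0$.*

The product measure over all links is also called $\nu$. Expectation values in the free process started from the configuration $y$ or from the distribution $\nu$ are denoted by $\mathbb E_y$ and $\mathbb E$, respectively.

### 3.2 Expansion of the transition operator

In eq. (2.5) the force only shifts the Gaussian noise. The powers of the transition operator $T$ of the interacting process are thus given by

$$(T^nf)(y)=\mathbb E_y\Big[f(v_n,U_n)\prod_\ell M_\ell\Big], \tag{3.2}$$

$$M_\ell=\exp\Big\{-\sum_{t=0}^{n-1}\Big[h\,\xi^a_t(\ell)\,\partial^a_\ell S(U_t)+\tfrac12h^2\,\partial^a_\ell S(U_t)\,\partial^a_\ell S(U_t)\Big]\Big\}. \tag{3.3}$$

These equations define $T$ for complex $\beta$ too.

**Lemma 3.2:** *Let $\sigma=1+2\nu(V)$ and suppose $O$ depends on $s$ links. Then $\langle O\rangle_\epsilon$ extends analytically to the disc $|\beta|\le\beta_0$, where it is bounded by $\sigma^s\sup|O|$. On this disc it is the uniform limit of $\nu(T^nO)$ along a sequence $n\to\infty$.*

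*Proof:* Any function $f$ decomposes into the components

$$f_Z=\prod_{\ell\in Z}(1-\nu_\ell)\prod_{\ell\notin Z}\nu_\ell\,f, \tag{3.4}$$

where $Z$ runs over the sets of links and $\nu_\ell$ averages over the variables at $\ell$. For a function $g$ of the links in $Z$, let $|g|_Z=\sup\{|g|/\prod_{\ell\in Z}V(y_\ell)\}$. Define $\|f\|=\sum_{Z\ne\emptyset}|f_Z|_Z$. It follows from (3.4) that

$$|\nu(g)|+\|g\|\le\sigma^{|Z|}|g|_Z. \tag{3.5}$$

Fix $\tau$ so that the factor $C\mathrm e^{-\kappa\tau}$ in (3.1) is at most $1/(4\sigma)$, and set $n=\lceil\tau/\epsilon\rceil$.

The factor $M_\ell$ depends on the free paths of the links in the set $\mathcal N(\ell)$ of links that share an action term with $\ell$. Let $d$ be an upper bound on $|\mathcal N(\ell)|$, and call two links adjacent if their sets $\mathcal N$ intersect.

Since $nh^2\le C$, each $L^p$ norm of $M_\ell$ is bounded uniformly in $|\beta|\le1$. As $M_\ell=1$ at $\beta=0$, the Schwarz lemma bounds the $L^{2d^2}$ norm of $M_\ell-1$ by $\delta=C|\beta|$. The links can be divided into $d^2$ classes within which the $M_\ell$ are independent. Hölder's inequality thus gives

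$$\mathbb E_y\Big[\prod_{\ell\in Y}|M_\ell-1|^2\Big]^{1/2}\le\delta^{|Y|} \tag{3.6}$$

for any set $Y$ of links. Moreover, integration over $\xi_{n-1},\dots,\xi_0$, in this order, shows that any product of distinct factors $M_\ell$ has expectation value 1. Hence $\prod_{\ell\in Y}(M_\ell-1)$ has expectation value 0 if $Y\neq\emptyset$.

Now let $Z\ne\emptyset$ and expand

$$(T^nf_Z)(y)=\sum_Y\mathbb E_y\Big[f_Z(v_n,U_n)\prod_{\ell\in Y}(M_\ell-1)\Big]. \tag{3.7}$$

By the last remark, a set $Y$ contributes only if each of its connected components contains a link $\ell$ with $\mathcal N(\ell)\cap Z\ne\emptyset$.

Let $\bar Y=\bigcup_{\ell\in Y}\mathcal N(\ell)$. Each link in $Z\setminus\bar Y$ can be integrated separately and yields a factor $1/(4\sigma)$, because $\nu_\ell f_Z=0$. The remaining integral is estimated with the Cauchy–Schwarz inequality and (3.6). The term in (3.7) is then seen to be a function $g$ of the links in $Z\cup\bar Y$ with

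$$|\nu(g)|+\|g\|\le\sigma^{|Z\cup\bar Y|}(4\sigma)^{-|Z\setminus\bar Y|}C_1^{|Z\cap\bar Y|}\delta^{|Y|}|f_Z|_Z\le4^{-|Z|}\hat\delta^{|Y|}|f_Z|_Z, \tag{3.8}$$

where $\hat\delta=(4\sigma C_1)^d\delta$.

At most $(\mathrm ed^2)^j$ connected sets of $j$ links contain a given link. The sum of $\hat\delta^{|Y|}$ over the contributing sets is therefore at most $\{\sum_{j\ge0}(\mathrm ed^2\hat\delta)^j\}^{d|Z|}$, which is less than $2^{|Z|}$ if $\beta_0$ is small. Summation over $Z$ gives

$$|\nu(T^nf)-\nu(f)|+\|T^nf\|\le\tfrac12\|f\|. \tag{3.9}$$

The entire functions $\nu(T^{jn}O)$ of $\beta$ thus converge uniformly on the disc as $j\to\infty$, and the limit is bounded by $|\nu(O)|+\|O\|\le\sigma^s\sup|O|$. The functions $T^{jn}O$ converge pointwise to the same constant, which must equal $\langle O\rangle_\epsilon$ if $\beta$ is real. More precisely,

$$|(T^{jn}O)(y)-\langle O\rangle_\epsilon|\le2^{1-j}\|O\|\prod_\ell V(y_\ell). \tag{3.10}$$

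□

In the exact theory, the corresponding statement is a standard result of the strong-coupling cluster expansion for bounded interactions of finite range [9]. There $\langle O\rangle$ is analytic in a fixed disc $|\beta|\le\beta_0$, is bounded by $C^s\sup|O|$ and converges as $L\to\infty$.

## 4. Strong-coupling expansion

### 4.1 Preliminaries

The Taylor coefficients of $\langle O;O'_r\rangle$ are sums of joint cumulants, in the Haar measure, of $O$, $O'_r$ and a collection of action terms. A Wilson term has order 1 in $\beta$ and a pair term has order 2. A cumulant vanishes if its arguments split into two independent groups. It also vanishes if all moments containing one particular argument do.

The stationary state has an expansion of the same form in terms of response fields [12]. Let $\zeta_t=\xi_t+i\eta_t$, where the $\eta_t$ are further independent standard Gaussian fields, and define

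$$\hat X=\sum_{t=0}^{n-1}\hat X(t),\qquad\hat X(t)=h\sum_\ell\zeta_t^a(\ell)\,\partial^a_\ell X(U_t), \tag{4.1}$$

for any function $X$ of the gauge field. Integration over $\eta$ shows that

$$\nu(T^nO)=\mathbb E\big[O(U_n)\,\mathrm e^{-\hat S}\big],\qquad\mathbb E\big[\mathrm e^{-\hat S}\big]=1. \tag{4.2}$$

The Taylor coefficients of $\langle O\rangle_\epsilon$ and $\langle O;O'_r\rangle_\epsilon$ are therefore limits, as $n\to\infty$, of sums of cumulants of the observables and hatted action terms in the free process.

The law of this process is unchanged if $U_t(\ell)$ is multiplied from the right by a $t$-independent group element at any one link. An action term, hatted or not, depends on each of its links through non-trivial irreducible representations only. The same is true of $A(U_p)$ and $B(U_p)$. This gives the

*Single-link rule:* a moment vanishes if some link occurs in one such factor and in no other factor.

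### 4.2 Proof of part (a) of the theorem

Only connected collections of terms contribute to the cumulants. The Taylor coefficients of $\langle O\rangle_\epsilon$ up to any given order are thus independent of $L$ once $L$ is large. Together with Lemma 3.2, this shows that $\langle O\rangle_\epsilon$ converges as $L\to\infty$, uniformly in $\epsilon$ and on smaller discs in $\beta$.

On a fixed lattice and a fixed interval of simulation time, the process (2.5) converges weakly to the Langevin process $\mathrm dv=-(\gamma v+\partial S)\mathrm dt+\sqrt{2\gamma}\,\mathrm dW$, $\mathrm dU=vU\mathrm dt$. The latter preserves the canonical distribution. If (3.10) is integrated over this distribution, the limits $\epsilon\to0$ and then $j\to\infty$ give $\langle O\rangle_\epsilon\to\langle O\rangle$. By the uniformity just noted, the same holds at $L=\infty$.

From now on the lattice is infinite. The hyperplane $x_0=j$ is called slice $j$, and the layer between slices $j$ and $j+1$ is called slab $j$. Every action term belongs to one slice or one slab. The order of a slice or slab in a cumulant is the sum of the orders of its terms.

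### 4.3 Proof of part (b)

**Lemma 4.1:** *For any $O,O'$ there is an $r_0$ such that $\langle O;O'_r\rangle$ has a zero of order at least $4(r-r_0)$ at $\beta=0$, and $\langle O;O'_r\rangle_\epsilon$ has one of order at least $2(r-r_0)$.*

*Proof:* Consider a non-zero cumulant and the slabs and slices strictly between the supports of the observables. None of these slabs can be empty. By the single-link rule, none contains just one Wilson term. This proves the second statement.

In the exact theory, the number of Wilson terms in a slab cannot be 1, 2 or 3. The spatial links at the base of the plaquettes would then form a forest, and integration over the temporal links shows that these terms would be independent of all other arguments. Consequently, a slab of order less than 6 contains one pair term, or two pair terms, or four or five Wilson terms, and nothing else.

Let $s$ be the order of a slice and $n\le n'$ the orders of the two adjacent slabs. It suffices to show that

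$$s+\tfrac12(n+n')\ge4, \tag{4.3}$$

since the sum of the left side over the slices is at most the total order. If (4.3) fails, then $n=2$ and either $n'=2$, $s\le1$ or $n'\in\{4,5\}$, $s=0$. The first slab contains a single pair term, which has a factor $F(U_p)$ in the slice, with $F=A$ or $B$.

If the other slab consists of Wilson terms, some link of $p$ occurs in at most one of them. Every moment containing the pair term then vanishes upon integration over this link.

In the remaining cases, the arguments depend on the links in the slice through at most three plaquette variables. Distinct ones among these are independent and Haar distributed. Every moment containing the pair term is thus proportional to the integral of one of the functions (2.3) and vanishes. In all cases the cumulant is zero, contrary to the assumption. □

The correlation functions are bounded on the disc $|\beta|\le\beta_0$, uniformly in $r$. The inequalities (2.8) now follow from the Schwarz lemma.

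### 4.4 The leading coefficient

Let $p_0$ be a plaquette in slice 0 and $p_j=p_0+j\hat0$. The gauge-invariant correlation function

$$G_r(\beta)=\big\langle B(U_{p_0});A_r(U_{p_r})\big\rangle_\epsilon \tag{4.4}$$

will be expressed through two functions associated with a single free plaquette.

To define them, extend the stationary free process to negative times and interpolate it by $U(t)=\mathrm e^{(t-n\epsilon)v_{n+1}}U_n$ for $n\epsilon\le t\le(n+1)\epsilon$. At each link, $U_0$ is independent of the momenta. The expectation value of $\rho_\alpha(U(t)U_0^{-1})$ is a multiple $\mu_{\alpha,\epsilon}(t)$ of the unit matrix, by Schur's lemma. It is real and even in $t$, because the law of the momenta is invariant under complex conjugation and under $v_n\to-v_{1-n}$. Hence

$$K(t)=\mathbb E\big[A(U_p(t))B(U_p(0))\big]=\mu_{3,\epsilon}(t)^4-\mu_{k,\epsilon}(t)^4 \tag{4.5}$$

is even in $t$ and symmetric in $A$ and $B$.

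Write $K_n=K(n\epsilon)$ and $K'_n=K'(n\epsilon-0)$. Then $K_0=K_0'=0$, and the recursion for $v_n$ implies $K'(n\epsilon+0)=c_1K'_n$ for $n\ge0$.

The second function is the response $R_n=-\mathbb E[A(U_p(n\epsilon))\hat B(0)]$, where $\hat B(0)$ is given by (4.1) with $X=B(U_p)$. It vanishes for $n\le0$. For $n\ge1$, substitute $\xi_0=(v_1-c_1v_0)/c_2$. The expressions $v_1\cdot\partial B$ and $v_0\cdot\partial B$ are the right and left derivatives of $B(U_p(s))$ at $s=0$, and the correlation of $A(U_p(n\epsilon))$ with $B(U_p(s))$ is $K(n\epsilon-s)$. One thus obtains

$$R_n=\frac h{c_2}(1-c_1^2)K'_n=\tfrac12\epsilon(1+c_1)K'_n,\qquad n\ge1, \tag{4.6}$$

and the same result if $A$ and $B$ are exchanged.

Between the points $n\epsilon$, the function $\mu_{\alpha,\epsilon}$ and its first three derivatives are expectation values of functions of $(v_{n+1},U_{n+1})$ in the process started at $U_0=1$. These functions have mean zero and are bounded by $CV$. Lemma 3.1 therefore gives

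$$|K^{(j)}(t)|\le C\mathrm e^{-\kappa t},\qquad t\ge0,\quad j=0,\dots,3. \tag{4.7}$$

In particular, $\tilde K(\theta)=\sum_nK_n\mathrm e^{in\theta}$ and $\tilde R(\theta)=\sum_nR_n\mathrm e^{in\theta}$ are smooth, and $\tilde K$ is real.

**Lemma 4.2:** *$G_r(\beta)=(-\lambda)^rg_r\beta^{2r}+\mathrm O(\beta^{2r+1})$, where the coefficients $g_r$ are generated, for small $z$, by*

$$g(z)=\sum_{r=0}^\infty g_rz^r=\int_{-\pi}^\pi\frac{\mathrm d\theta}{2\pi}\,\frac{\tilde K(\theta)}{(1-z\tilde R(\theta))(1-z\tilde R(\theta)^*)}. \tag{4.8}$$

*Proof:* As in Lemma 4.1, each of the slabs $0,\dots,r-1$ has order at least 2. At total order $2r$ they have order exactly 2, and there are no other terms. Unless slab 0 contains the pair term on $p_0,p_1$, some link of $p_0$ occurs in the observable only, and the cumulant vanishes. The same argument, applied successively, shows that slab $j$ contains the pair term on $p_j,p_{j+1}$. The single-link rule also removes the moments of all proper subsets of this chain, so that the cumulant equals the full moment.

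By the Leibniz rule, the hat on a pair term sits on its left or its right factor. The moment then factorizes over the plaquettes $p_j$, each of which carries one factor $A$ and one factor $B$. A plaquette with two hats gives zero, because $\zeta_t$ has vanishing first and second moments given the past. The hats must therefore be on the left in slabs $0,\dots,x-1$ and on the right in slabs $x,\dots,r-1$, for some $x$. The plaquette $p_x$ contributes a factor $K$ and all others a factor $-R$. For $n\to\infty$ the sums over the simulation times become convolutions, and

$$g_r=\sum_{x=0}^r\int_{-\pi}^\pi\frac{\mathrm d\theta}{2\pi}\,\tilde K\,\tilde R^x(\tilde R^*)^{r-x}. \tag{4.9}$$

This is equivalent to (4.8). □

For real $z$, the denominator in (4.8) can vanish only where $\tilde R$ is real. In an exact simulation, the fluctuation-dissipation theorem would force the numerator to vanish at these points too. It will now be shown that this cancellation fails for all small $\epsilon>0$.

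## 5. Violation of the fluctuation-dissipation theorem

### 5.1 Free process in continuous time

The momenta $v_n$ may be realized as the values at the times $n\epsilon$ of a stationary Ornstein–Uhlenbeck process. As $\epsilon\to0$, the paths $U(t)$ then converge locally uniformly. The limiting process has the generator

$$\mathcal L=\Lambda-\gamma\nabla^\dagger\cdot\nabla,\qquad\Lambda=v\cdot\partial,\qquad\nabla=\partial/\partial v,\qquad\nabla^\dagger=v-\nabla. \tag{5.1}$$

The dot includes a sum over the links considered, and $\Lambda$ is anti-Hermitian in $L^2(\nu)$. In this section $(\cdot,\cdot)$ and $\|\cdot\|$ refer to this space.

Only functions that depend on the links through finitely many representations are needed. On these, $\partial$ is bounded and $\Lambda$ is infinitesimally bounded with respect to $\nabla^\dagger\cdot\nabla$. The contraction semigroup $\mathrm e^{t\mathcal L}$ is thus holomorphic, which justifies the calculations below.

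Let $\mu_\alpha=\lim_{\epsilon\to0}\mu_{\alpha,\epsilon}$ and regard $f_\alpha$ as a function of the four links of a plaquette. Then

$$\Gamma_\alpha(t)=(f_\alpha,\mathrm e^{t\mathcal L}f_\alpha)=\mu_\alpha(t)^4,\qquad-\partial\cdot\partial f_\alpha=Q_\alpha f_\alpha, \tag{5.2}$$

where $Q_\alpha=2\alpha(\alpha+N)(N-1)/N$ is four times the Casimir eigenvalue. Since $\Gamma_\alpha'(0)=0$ and $\Gamma''_\alpha=-(\Lambda f_\alpha,\mathrm e^{t\mathcal L}\Lambda f_\alpha)$,

$$\max\{0,1-\tfrac12Q_\alpha t^2\}\le\Gamma_\alpha(t)\le1. \tag{5.3}$$

**Lemma 5.1:** *With a constant $C$ independent of $k$,*

$$\int_{t_0}^\infty\mathrm dt\,\Gamma_k(t)\le\frac C{Q_k^2t_0^3}\quad(0<t_0\le1),\qquad\int_0^\infty\mathrm dt\,\Gamma_k(t)\le CQ_k^{-1/2}. \tag{5.4}$$

*Proof:* Consider one link and set $q=Q_k/4$, $F=\chi_k(U)$ and $F_t=\mathrm e^{t\mathcal L}F$. The transformations $(v,U)\to(gvg^{-1},gU)$ commute with $\mathcal L$. Their generators are

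$$J^a=\partial^a+f^{abc}\nabla_b^\dagger\nabla_c, \tag{5.5}$$

where $f^{abc}$ are the structure constants. From $[\nabla_a,\mathcal L]=\partial^a-\gamma\nabla_a$ and $\nabla F=0$, it follows that

$$\nabla_aF_t=u(t)J^aF_t-\int_0^t\mathrm ds\,\mathrm e^{(t-s)(\mathcal L-\gamma)}f^{abc}\nabla^\dagger_b\nabla_cF_s,\qquad u(t)=\frac{1-\mathrm e^{-\gamma t}}\gamma. \tag{5.6}$$

Take the scalar product with $J^aF=\partial^aF$ and write $H^a_t=\mathrm e^{t\mathcal L^\dagger}\partial^aF$. The result is

$$q\,u(t)\mu_k(t)=(\partial^aF,\nabla_aF_t)+\int_0^t\mathrm ds\,\mathrm e^{-\gamma(t-s)}f^{abc}(\nabla_bH^a_{t-s},\nabla_cF_s). \tag{5.7}$$

The first term equals $(\Lambda F,F_t)$. It is thus bounded both by $q^{1/2}$ and by $q^{1/2}\|\nabla F_t\|$. Differentiation of $\|F_t\|^2$ and $\|H_t\|^2$ gives

$$2\gamma\int_0^\infty\mathrm dt\,\|\nabla F_t\|^2\le1,\qquad2\gamma\int_0^\infty\mathrm dt\,\|\nabla H_t\|^2\le q. \tag{5.8}$$

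By Young's inequality, the right side of (5.7) is therefore at most $Cq^{1/2}$, both in the supremum norm and in the $L^2$ norm with respect to $t$. Both norms of $u\mu_k$ are hence at most $Cq^{-1/2}$. Since $u(t)\ge u(1)\min\{t,1\}$, the first bound in (5.4) follows. The second is obtained by setting $t_0=Q_k^{-1/2}$. □

### 5.2 Real points of the response function

For a function $X(t)$ on $t\ge0$, let $X^\sharp(\omega)=\int_0^\infty\mathrm dt\,\mathrm e^{i\omega t}X(t)$. Define

$$\phi_\alpha(\omega)=1+i\omega\Gamma^\sharp_\alpha(\omega)=-(\Gamma'_\alpha)^\sharp(\omega), \tag{5.9}$$

$$\Phi=\phi_k-\phi_3,\qquad\Psi(\omega)=\frac1\omega\,\mathrm{Im}\big\{Q_3\Gamma_3^\sharp(\omega)-Q_k\Gamma_k^\sharp(\omega)\big\}. \tag{5.10}$$

It will turn out that $\Phi$ is the limit of $\tilde R$, and that $\Psi$ determines $\tilde K$ at the points where $\tilde R$ is real. Note that

$$\Phi(0)=0,\qquad\mathrm{Im}\,\Phi=\omega\,\mathrm{Re}\{\Gamma^\sharp_k-\Gamma^\sharp_3\}. \tag{5.11}$$

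By Lemma 3.1, $\mathrm e^{t\mathcal L}f_\alpha$ decays exponentially. Its transform $\psi$ solves $(-i\omega-\mathcal L)\psi=f_\alpha$. This equation gives $\mathrm{Re}\,\Gamma_\alpha^\sharp=\gamma\|\nabla\psi\|^2$ and $\phi_\alpha=(\partial f_\alpha,\nabla\psi)$. It also excludes $\nabla\psi=0$, because its part linear in $v$ would then force $\psi$, and thus $f_\alpha$, to be constant. Hence

$$\mathrm{Re}\,\Gamma^\sharp_\alpha>0,\qquad\mathrm{Re}\,\Gamma_\alpha^\sharp\ge\gamma|\phi_\alpha|^2/Q_\alpha. \tag{5.12}$$

Moreover, $\mathrm{Re}\,\Gamma_3^\sharp=-\omega^{-2}\,\mathrm{Re}\,(\Gamma_3'')^\sharp$. The Riemann–Lebesgue lemma thus implies

$$\phi_3(\omega)\to0,\qquad\omega^2\,\mathrm{Re}\,\Gamma^\sharp_3(\omega)\to0\qquad(\omega\to\infty). \tag{5.13}$$

**Lemma 5.2:** *If $k$ is sufficiently large, the following statements hold.*

*(i) There are $0<\omega_1<\omega_2$ such that $\mathrm{Im}\,\Phi(\omega_1)<0<\mathrm{Im}\,\Phi(\omega_2)$ and $\mathrm{Re}\,\Phi\ge\frac45$ on $[\omega_1,\omega_2]$.*

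*(ii) If $\Phi(\omega)$ is real and at least $\frac12$, then $\omega\ne0$ and $\Psi(\omega)<0$.*

*Proof:* Write $Q=Q_k$. Choose $\omega_1>0$, independently of $k$, so that $|\phi_3|\le\frac1{10}$ for $\omega\ge\omega_1$. By Lemma 5.1, $|\Gamma^\sharp_k|\le CQ^{-1/2}$. There is thus a $\delta>0$, independent of $k$, such that $|\phi_k-1|\le\frac1{10}$ for $0\le\omega\le\omega_2=\delta Q^{1/2}$. This proves the bound on $\mathrm{Re}\,\Phi$.

At $\omega_1$, the value of $\mathrm{Re}\,\Gamma_3^\sharp$ is a fixed positive number, while $\Gamma_k^\sharp\to0$ as $k\to\infty$. At $\omega_2$, eqs. (5.12) and (5.13) give $\mathrm{Re}\,\Gamma^\sharp_k\ge0.81\gamma/Q$ and $\mathrm{Re}\,\Gamma_3^\sharp=o(1/Q)$. Statement (i) now follows from (5.11).

If (ii) failed for arbitrarily large $k$, there would be a sequence $k\to\infty$ with frequencies $\omega>0$ at which $\Phi\ge\frac12$ and $\Psi\ge0$. (Negative frequencies are related to positive ones by complex conjugation.) Along this sequence

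$$\mathrm{Re}\,\Gamma^\sharp_3(\omega)=\mathrm{Re}\,\Gamma_k^\sharp(\omega)\le CQ^{-1/2}. \tag{5.14}$$

The left side is continuous and positive, so $\omega\to\infty$. Then $\phi_3\to0$ and eventually $|\phi_k|\ge\frac13$. Equations (5.12)–(5.14) now give $\gamma/(9Q)=o(\omega^{-2})$, that is

$$\omega\to\infty,\qquad\omega^2/Q\to0. \tag{5.15}$$

Next split the integral

$$\frac Q\omega\,\mathrm{Im}\,\Gamma^\sharp_k(\omega)=Q\int_0^\infty\mathrm dt\,\frac{\sin\omega t}\omega\,\Gamma_k(t) \tag{5.16}$$

at $t=Q^{-1/2}$ and $t=1/\omega$. By (5.3), the integrand is at least $t/4$ in the first range, which therefore contributes at least $\frac18$. The second range gives a non-negative contribution. By (5.4), the third contributes at most $C\omega^2/Q\to0$ in magnitude. Since $Q_3\,\mathrm{Im}\,\Gamma_3^\sharp/\omega\to0$, it follows that $\limsup\Psi\le-\frac18$, a contradiction. □

The integer $k$ is now fixed so that Lemma 5.2 holds.

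### 5.3 Effect of the step size

**Lemma 5.3:** *For all sufficiently small $\epsilon$, the function $\tilde R$ assumes a real value not less than $\frac34$. Moreover, $\tilde K(\theta)<0$ at every $\theta$ where $\tilde R(\theta)$ is real and at least $\frac12$.*

*Proof:* Let $\Gamma=\Gamma_3-\Gamma_k$. By dominated convergence, $K^{(j)}(t)\to(B,\mathrm e^{t\mathcal L}\Lambda^jA)$ locally uniformly as $\epsilon\to0$, for $j\le3$. In particular $K'\to\Gamma'$. Together with (4.6) and (4.7), this shows that

$$\tilde R(\epsilon\omega)\to(\Gamma')^\sharp(\omega)=\Phi(\omega) \tag{5.17}$$

locally uniformly in $\omega$. The first statement follows from Lemma 5.2(i) and the intermediate value theorem.

The bound (4.7) and the relation $K'(n\epsilon+0)=c_1K_n'$ imply $\sum_{n\ge0}|K'_{n+1}-K'_n|\le C$. Summation by parts then gives

$$|\tilde R(\theta)|\le C\epsilon/|\theta|,\qquad|\theta|\le\pi. \tag{5.18}$$

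To relate $\tilde K$ to $\tilde R$, apply the trapezoidal rule to $K'$. For $n\ge0$ it reads

$$K_{n+1}-K_n=\tfrac12\epsilon(c_1K'_n+K'_{n+1})-E_n,\qquad E_n=\tfrac12\int_0^\epsilon\mathrm ds\,s(\epsilon-s)K'''(n\epsilon+s). \tag{5.19}$$

With $w=\mathrm e^{i\theta}\ne1$ and $\tilde E=\sum_{n\ge0}E_nw^n$, this becomes

$$(1-w)\sum_{n\ge1}K_nw^n=\frac{1+c_1w}{1+c_1}\,\tilde R-w\tilde E. \tag{5.20}$$

Twice the real part of the sum on the left is $\tilde K$, and $\mathrm{Re}\{(1+c_1w)/(1-w)\}=\frac12(1-c_1)$. At a point where $\tilde R$ is real, one therefore has the exact identity

$$\tilde K=\tanh(\tfrac12\gamma\epsilon)\,\tilde R-2\,\mathrm{Re}\Big\{\frac{w\tilde E}{1-w}\Big\}. \tag{5.21}$$

Now suppose the second statement fails along a sequence $\epsilon\to0$, at some points $\theta=\epsilon\omega_\epsilon$ in $[-\pi,\pi]$. By (5.18) the $\omega_\epsilon$ are bounded, so they may be assumed to converge to a limit $\omega$. Then $\Phi(\omega)$ is real and at least $\frac12$, and in particular $\omega\ne0$. Setting $W(t)=(B,\mathrm e^{t\mathcal L}\Lambda^3A)$, one has $\tilde E/\epsilon^2\to W^\sharp(\omega)/12$ and $\epsilon w/(1-w)\to i/\omega$. Equation (5.21) thus implies

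$$\frac{\tilde K(\theta)}\epsilon\to\frac\gamma2\Phi(\omega)+\frac{\mathrm{Im}\,W^\sharp(\omega)}{6\omega}. \tag{5.22}$$

The function $W$ can be computed from the identities

$$\mathcal Lf_\alpha=\Lambda f_\alpha,\qquad(\mathcal L+\gamma)\Lambda f_\alpha=\Lambda^2f_\alpha,\qquad(\mathcal L+2\gamma)\Lambda^2f_\alpha=\Lambda^3f_\alpha-2\gamma Q_\alpha f_\alpha, \tag{5.23}$$

which follow from (5.1) and (5.2). They give

$$W=\Gamma'''+3\gamma\Gamma''+2\gamma^2\Gamma'+2\gamma(Q_3\Gamma_3-Q_k\Gamma_k). \tag{5.24}$$

Since $\Gamma'(0)=0$, the transforms of $\Gamma''$ and $\Gamma'''$ are $-i\omega\Phi$ and $-\Gamma''(0)-\omega^2\Phi$. As $\Phi(\omega)$ is real,

$$\mathrm{Im}\,W^\sharp(\omega)=-3\gamma\omega\Phi(\omega)+2\gamma\omega\Psi(\omega). \tag{5.25}$$

The terms proportional to $\Phi$ cancel in (5.22), and

$$\tilde K(\theta)/\epsilon\to\tfrac13\gamma\Psi(\omega). \tag{5.26}$$

The limit is negative by Lemma 5.2(ii), which contradicts the assumption $\tilde K(\theta)\ge0$. □

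**Lemma 5.4:** *For all $0<\epsilon\le\epsilon_0$,*

$$\limsup_{r\to\infty}|g_r|^{1/r}\ge\tfrac34. \tag{5.27}$$

*Proof:* Let $R_*\ge\frac34$ be the largest real value assumed by $\tilde R$. The integral (4.8) is analytic in a neighbourhood of the interval $0\le z<1/R_*$. On this interval its integrand is $\tilde K/|1-z\tilde R|^2$.

By Lemma 5.3, $\tilde K$ is bounded from above by a negative constant on a neighbourhood of the compact set where $\tilde R=R_*$. Outside this neighbourhood, the integrand remains bounded as $z\uparrow1/R_*$. Near a point $\theta_*$ of the set, $|1-\tilde R(\theta)/R_*|$ is at most a multiple of $|\theta-\theta_*|$. Fatou's lemma then shows that the integral tends to $-\infty$. The radius of convergence of the series in (4.8) is consequently at most $1/R_*$. □

## 6. Upper bound on the mass gap

### 6.1 Proof of part (c)

It remains to pass from the Taylor coefficient to the correlation function at real $\beta>0$. The argument is similar to Herman's use of subharmonicity in the theory of Lyapunov exponents [13].

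By Lemma 3.2, $|G_r|\le C_2$ on the disc $|\beta|\le\beta_0$, with $C_2$ independent of $r$ and $\epsilon$. Lemma 4.2 and the maximum principle show that

$$F_r(\beta)=(\beta_0/\beta)^{2r}G_r(\beta)/C_2 \tag{6.1}$$

is analytic and bounded by 1 on this disc. By Lemma 5.4, there are infinitely many $r$ for which

$$|F_r(0)|=(\lambda\beta_0^2)^r|g_r|/C_2\ge(\tfrac12\lambda\beta_0^2)^r=\mathrm e^{-ra/8}. \tag{6.2}$$

For these $r$, Lemma B.1 applied to the function $x\mapsto F_r(2bx)$ gives

$$\frac1b\int_0^b\mathrm d\beta\,|F_r(\beta)|^{-1/(ra)}\le6. \tag{6.3}$$

For even and odd $r$ separately, $G_r$ is one of the correlation functions that enter the definition of $m_\epsilon$. Hence

$$m_\epsilon(\beta)-2\ln(\beta_0/\beta)\le\liminf_{r\to\infty}\Big\{-\frac1r\ln|F_r(\beta)|\Big\}. \tag{6.4}$$

Fatou's lemma, applied to (6.3), now yields (2.9). This completes the proof of Theorem 2.2.

### 6.2 Remarks

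Part (b) of the theorem shows that the factor 2 in part (c) cannot be lowered. For the action (2.2), a decay rate $2\ln(1/\beta)-\mathrm O(1)$ is thus guaranteed in the stationary state, and no reduction of the step size improves on it for most $\beta$. Slow convergence of the algorithm plays no role, since the contraction (3.9) is uniform in $\epsilon$ and the volume.

Away from the real points of $\tilde R$, the function $\tilde K(\epsilon\omega)$ is of order $1/\epsilon$, whereas its value in (5.26) is of order $\epsilon$. This suggests that the spurious term in the correlation function has an amplitude of order $\epsilon^2$, and that it overtakes the true correlation at distances of order $\ln(1/\epsilon)$. This estimate of the distance has not been proved here.

The bounds (2.8) remain valid for the Wilson action, $\lambda=0$. Strips of doubly covered plaquettes can then contribute to the stationary state at order $\beta^{2r}$, but I have not been able to show that their contributions decay only exponentially in $r$. The restriction to the leapfrog integrator enters through eq. (2.5), which permits the force to be absorbed in the noise. The theorem says nothing about the size of the effect at the couplings used in ref. [3].

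## Appendix A

Lemma 3.1 is deduced here from the following form of Harris' theorem [14], which is also the basis of ref. [1]. Suppose a transition operator $\mathcal P$ satisfies $\mathcal PV\le\varrho V+K_0$ with $V\ge1$ and $\varrho<1$. Suppose also that $\mathcal P(y,\cdot)\ge\alpha_0\nu'$ whenever $V(y)\le R_0$, where $\nu'$ is a probability measure, $\alpha_0>0$ and $R_0>2K_0/(1-\varrho)$. Then the powers of $\mathcal P$ converge geometrically to the invariant measure in the $V$-weighted supremum norm. The constants depend only on $\varrho,K_0,R_0$ and $\alpha_0$.

Let $n=\lceil1/\epsilon\rceil$ and $\mathcal P=P^{jn}$ with $j\ge1$. After $jn$ steps, the momentum is the initial one times a factor not larger than $\mathrm e^{-\gamma}$, plus a Gaussian of variance at most 1 per component. The first condition thus holds with $\varrho$ and $K_0$ independent of $\epsilon$ and $j$. It remains to establish the second condition for some $j$, uniformly in $\epsilon$.

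First assume $|v_0|\le\delta$ for a small $\delta>0$. The variables $Z_1=\epsilon\sum_{t=1}^nv_t$ and $Z_2=v_n$ are jointly Gaussian. Their mean is of order $\delta$, and their covariance has a non-singular limit as $\epsilon\to0$. Gaussian regression gives

$$v_t=w_t+a_tZ_1+b_tZ_2+d_tv_0,\qquad t=1,\dots,n, \tag{A.1}$$

with uniformly bounded coefficients. Here $w$ is a centred Gaussian sequence, independent of $Z_1$ and $Z_2$, whose law does not depend on $v_0$. Its linear interpolation converges weakly to a centred Gaussian process with continuous paths on $[0,1]$. The event $\max_t|w_t|<\delta$ therefore has a probability that is bounded away from zero for small $\epsilon$.

On this event, and for $|Z_1|\le2\delta$, $|Z_2|\le\delta$, all $v_t$ are of order $\delta$. At fixed $w$ and $Z_2$, the map

$$Z_1\mapsto X=\log\big(\mathrm e^{\epsilon v_n}\cdots\mathrm e^{\epsilon v_1}\big) \tag{A.2}$$

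then satisfies $X=Z_1+\mathrm O(\delta^2)$ and $\partial X/\partial Z_1=1+\mathrm O(\delta)$, uniformly in $\epsilon$. For a sufficiently small fixed $\delta$, its image contains the ball $|X|\le\delta$ and its Jacobian is at most 2. The law of $(v_n,X)$ is thus bounded from below by a fixed multiple of the Lebesgue measure on $\{|v_n|\le\delta,\,|X|\le\delta\}$.

This estimate can be iterated. Since the group is compact and connected, some convolution power of the uniform distribution on a neighbourhood of the identity dominates a multiple of the Haar measure. Finally, any initial momentum with $V\le R_0$ reaches the ball $|v|\le\delta$ in one further block of $n$ steps, with a probability bounded away from zero. The second condition hence holds for a fixed $j$. Powers of $P$ that are not multiples of $jn$ are covered by the bound $P^tV\le C_1V$. □

## Appendix B

The following estimate is a simple variant of Cartan's lemma on the minimum modulus of analytic functions.

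**Lemma B.1:** *Let $F$ be analytic in a neighbourhood of the closed unit disc, with $|F|\le1$ on the disc and $|F(0)|\ge\mathrm e^{-M}$ for some $M>0$. Then*

$$2\int_0^{1/2}\mathrm dx\,|F(x)|^{-1/(8M)}\le6. \tag{B.1}$$

*Proof:* After the zeros $z_j$ of $F$ in the open disc are divided out, one has

$$-\ln|F(x)|=u_0(x)+\sum_{j\ge1}u_j(x),\qquad u_j(x)=\ln\frac{|1-z_j^*x|}{|x-z_j|}, \tag{B.2}$$

where $u_0$ is harmonic and non-negative. If $u_0(0)=0$, this term vanishes identically and is dropped. Since $\sum_ju_j(0)\le M$ and the exponential function is convex, it suffices to show that each function $\exp\{u_j(x)/(8u_j(0))\}$ has mean at most 6 on $[0,\frac12]$.

If $j=0$ or $|z_j|\ge\frac34$, Harnack's inequality in the disc of radius $\frac34$ gives $u_j(x)\le5u_j(0)$, which is sufficient. Otherwise $u_j(0)\ge\ln\frac43>\frac14$, and the function is bounded by $(2/|x-z_j|)^{1/2}$. The mean of this expression is largest for $z_j=\frac14$, where it equals $4\sqrt2<6$. □
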